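# Stochastic gradient descent in continuous time with filtered data for diffusions in general multiscale potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online estimator of Hirsch and Zanoni, which learns the drift of a homogenized Langevin equation from filtered multiscale data. Its asymptotic unbiasedness is known for one parameter, on a circle, with a separable periodic potential and an exponential filter. We prove it in $\mathbb R^d$, for any number of parameters, for a class of filters containing the moving average, and for any uniformly bounded fast-scale potential that homogenizes in law. Neither periodicity nor a cell problem is needed. The statistical error is bounded uniformly in the fast-scale potential and in the filter width. This gives consistency and asymptotic normality with no relation between the observation time and the multiscale parameter. We also show that mean square convergence can fail in the whole space, and give a growth condition under which it holds.

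*Keywords.* Filtered data, homogenization, online estimation, reversible diffusions, stochastic approximation.

## 1. Introduction

A particle moving in a rough energy landscape is often well described, at large scales, by a diffusion with smooth coefficients [BLP, DDP]. When the landscape is unknown, these coefficients must be learned from a trajectory of the rough dynamics.

The maximum likelihood estimator is biased in this situation unless the data are preprocessed, for instance by subsampling [PS]. Filtering was proposed as an alternative in [AGPSZ], and was extended to moving averages in [GZ] and to discrete observations in [APZ]. These works treat offline estimators and periodic potentials, and they send the final time $T$ to infinity before the multiscale parameter $\varepsilon$ goes to zero. Simultaneous limits for one-dimensional additive functionals are studied in [BK]. The stability of a different estimator under weak perturbations of the data is the subject of [K].

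The stochastic gradient descent in continuous time (SGDCT) updates the parameter as the data arrive. For single-scale data it is analyzed in [SS1, SS2, BDS]. Hirsch and Zanoni [HZ] combined it with filtered multiscale data. Their main result [HZ, Theorem 4.2] states that
$$\lim_{\varepsilon\to0}\lim_{T\to\infty}\widehat A_T^\varepsilon=A\qquad\text{in }L^2 .$$
It assumes a scalar parameter, a one-dimensional compact state space, a separable periodic potential, the exponential filter, a positivity condition and a large learning rate. They leave open the multidimensional case, the whole space, moving averages, nonseparable potentials, a rate in $\varepsilon$ and a central limit theorem. The related SGDCT result for colored noise [PRZ] is also proved on a torus and under a coercivity hypothesis. The difficulty is that filtering makes the matrix multiplying the parameter nonsymmetric and indefinite, and in the whole space this matrix is also unbounded. The pointwise dissipativity used in [SS2, BDS] to bound moments is therefore lost.

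This paper makes three contributions.

1. We prove stability of the estimator, and the rate $T^{-1/2}$, with constants that depend on the fast-scale potential *only through its supremum norm*. The positivity condition holds automatically for all filter widths below a fixed threshold.
2. We show that convergence in law to a homogenized diffusion is by itself enough for asymptotic unbiasedness and normality. This gives all the extensions listed above. It also covers almost periodic and random potentials.
3. We show that the remaining restrictions cannot be dropped. In particular, the $L^2$ statement of [HZ] is false on the real line, even for a convex potential and a correctly specified model, although almost sure convergence holds.

Several of our tools are classical: the forward-backward martingale decomposition [LZ], used for iterated integrals in homogenization in [DOP]; bounded perturbation of functional inequalities [HS]; martingale approximation [Go]; the resolvent corrector [KV]; spectral bounds for Feynman–Kac semigroups [W]; and the blockwise comparison of a stochastic algorithm with its mean flow [BMP]. Moment stability and its failure for discrete-time algorithms are studied in [DMNSW, HM, LW].

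*Outline.* Section 2 describes the model. Section 3 defines the estimator and shows that its moments can be infinite. Section 4 contains the main results and their proofs. Section 5 gives examples, and Section 6 lists what remains open.

## 2. Problem setting

We observe the solution of
$$dX_t^\varepsilon=-\nabla\mathcal V^\varepsilon(X_t^\varepsilon)\,dt+\sqrt{2\sigma}\,dW_t,\qquad \mathcal V^\varepsilon=V+p^\varepsilon, \tag{2.1}$$
where $\sigma>0$ and $W$ is a Brownian motion in $\mathbb R^d$. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Assumptions 2.1.** The potentials $V$ and $p^\varepsilon$ are smooth and satisfy the following.

1. Either (*confining case*) $V$ and its derivatives are polynomially bounded and $\nabla V(x)\cdot x\ge\mathfrak b|x|^{m+1}-\mathfrak a$ for some $m\ge1$ and $\mathfrak a,\mathfrak b>0$, or (*compact case*) $V$ and all the $p^\varepsilon$ are periodic with respect to a fixed lattice $\Lambda$.
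2. We have $|p^\varepsilon|\le\mathfrak p$ with $\mathfrak p$ independent of $\varepsilon$. Each $\nabla p^\varepsilon$ is bounded, with no uniformity in $\varepsilon$.

Let $\mu_V$ and $\mu^\varepsilon$ be the probability measures with densities proportional to $e^{-V/\sigma}$ and $e^{-\mathcal V^\varepsilon/\sigma}$. Then
$$e^{-2\mathfrak p/\sigma}\mu_V\le\mu^\varepsilon\le e^{2\mathfrak p/\sigma}\mu_V. \tag{2.2}$$
The generator $\mathcal L^\varepsilon$ of (2.1) is self-adjoint in $L^2(\mu^\varepsilon)$, with Dirichlet form $\sigma\int|\nabla g|^2d\mu^\varepsilon$. The stationary solution $(\widetilde X^\varepsilon_t)_{t\in\mathbb R}$ is reversible.

In the compact case, measures, stationarity and reversibility refer to the projection on $\mathbb R^d/\Lambda$. Paths are lifted continuously to $\mathbb R^d$, starting in a fixed cell at time zero, and the lift is what we filter. The functions $b$, $\Sigma$ and $U$ below are then $\Lambda$-periodic.

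**Assumption 2.2.** As $\varepsilon\to0$, the process $\widetilde X^\varepsilon$ converges in law, locally uniformly in time, to a stationary solution of
$$d\bar X_t=-b(\bar X_t)\,dt+\sqrt{2\Sigma(\bar X_t)}\,dW_t, \tag{2.3}$$
where $b$ and $\Sigma$ are continuous and polynomially bounded. We denote the law of $\bar X_0$ by $\bar\mu$.

Here $\varepsilon$ is only an index, so we need an intrinsic measure of the size of the microstructure. We use
$$\chi^\varepsilon=(1-\mathcal L^\varepsilon)^{-1}(b-\nabla\mathcal V^\varepsilon),\qquad \omega_\varepsilon=\|\chi^\varepsilon\|_{L^2(\mu^\varepsilon)}. \tag{2.4}$$
We will prove that Assumption 2.2 forces $\omega_\varepsilon\to0$. For the periodic potentials $p^\varepsilon(x)=p(x,x/\varepsilon)$ of [HZ], Assumption 2.2 holds and $\omega_\varepsilon\le C\varepsilon$ (Proposition 5.1).

## 3. Methodology

### 3.1. SGDCT with filtered data

We approximate $b$ by $U^\top A$, where $A\in\mathbb R^N$ and the rows of $U\colon\mathbb R^d\to\mathbb R^{N\times d}$ are given vector fields $u_1,\dots,u_N$. For a kernel $k$ and a width $\delta>0$, the filtered data are
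$$Z_t^\varepsilon=\int_0^\infty k(s)X^\varepsilon_{t-\delta s}\,ds,\qquad\text{with }X_s^\varepsilon:=0\text{ for }s<0. \tag{3.1}$$
The estimator of [HZ] starts from a deterministic value $\widehat A_0$ and solves
$$d\widehat A_t^\varepsilon=-\eta_tU(Z_t^\varepsilon)\big(U(X_t^\varepsilon)^\top\widehat A_t^\varepsilon\,dt+dX_t^\varepsilon\big),\qquad \eta_t=\frac{\gamma}{\beta+t},\quad\gamma,\beta>0. \tag{3.2}$$

**Assumptions 3.1.**

1. The fields $u_n$ are linearly independent and of class $C^2$. They are polynomially bounded together with their first two derivatives.
2. The kernel $k$ is a nonincreasing probability density on $[0,\infty)$, and $k(s)\le Ce^{-cs}$ for some $C,c>0$.
3. Either the law of $X_0^\varepsilon$ is at most $D\mu_V$ with $D$ independent of $\varepsilon$, which we call a *diffuse start*, or it has compact support.

The exponential filter is $k(s)=e^{-s}$, and the moving average is $k=\mathbf 1_{[0,1)}$. By (2.2), the stationary start is diffuse. We measure the growth of the basis by
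$$\ell=\limsup_{|x|\to\infty}\frac{|U(x)|^2}{|x|^{2m}}\in[0,\infty],$$
and set $\ell=0$ in the compact case.

Let $\widetilde Z^\varepsilon$ be the integral in (3.1) evaluated on the two-sided path $\widetilde X^\varepsilon$. Averaging (3.2) leads to the matrix and the equilibrium
$$M^\varepsilon=\mathbb E\big[U(\widetilde Z_0^\varepsilon)U(\widetilde X_0^\varepsilon)^\top\big],\qquad A^\varepsilon=(M^\varepsilon)^{-1}\,\mathbb E\big[U(\widetilde Z_0^\varepsilon)\nabla\mathcal V^\varepsilon(\widetilde X_0^\varepsilon)\big].$$
The equilibrium is well defined under the stability condition
$$|e^{-tM^\varepsilon}|\le C_0e^{-\lambda t}\quad\text{for all }t\ge0,\qquad\lambda>0, \tag{S}$$
which gives $|(M^\varepsilon)^{-1}|\le C_0/\lambda$.

### 3.2. Failure of mean square convergence in the whole space

During an excursion in which $X^\varepsilon$ and $Z^\varepsilon$ are large and have opposite signs, equation (3.2) can amplify errors. Such excursions are rare, but they can destroy moments.

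**Proposition 3.2.** *Let Assumptions 2.1 and 3.1 hold with $d=1$, and let $V$ be a polynomial of even degree $m+1$. Let the $u_n$ be polynomials whose highest degree $r$ is odd and at least $3$. Fix $\delta>0$, $q>0$ and $\beta\ge1$. There is a constant $c^*=c^*(V,\sigma,U,k,\delta)$ with the following property. If $r>m$, or if $r=m$ and $q\gamma/\beta>c^*$, then for every $\varepsilon$ and every $T\ge1$,*
$$\mathbb E|\widehat A_T^\varepsilon|^q=\infty$$
*for all $\widehat A_0$ outside a proper affine subspace of $\mathbb R^N$.*

*Proof.* The map $\widehat A_0\mapsto\widehat A_T^\varepsilon$ is affine. Call its linear part $\Upsilon$. The initial values with a finite $q$-th moment form an affine subspace, possibly empty, so it suffices to prove $\mathbb E|\Upsilon|^q=\infty$. We may condition on $X_0^\varepsilon=x$. By Liouville's formula,
$$|\Upsilon|^N\ge\det\Upsilon=\exp\Big(-\int_0^T\eta_t\sum_nu_n(Z_t^\varepsilon)u_n(X_t^\varepsilon)\,dt\Big).$$

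Take a nonzero $\phi_0\ge0$ in $C_c^\infty(0,1)$, a point $t_0$ with $\phi_0(t_0)>0$, and a nonzero smooth bump $\varphi\ge0$. Set $\phi(t)=\phi_0(t)-h\varphi(h^2(t-t_0))$, and let $\psi$ be the filter of $\phi$. As $h\to\infty$, $\psi$ converges uniformly to the filter of $\phi_0$, which is positive near $t_0$. Hence the integral of the positive part of $(\phi\psi)^r$ stays bounded, while that of its negative part is at least $ch^{r-2}$. Since $\eta_0/2\le\eta\le\eta_0$ on $[0,1]$, we can fix $h$, independently of $\gamma$ and $\beta$, so that
$$-\int_0^1\eta_t(\phi\psi)^r\,dt\ge\eta_0=\gamma/\beta.$$

Let $\tau$ be the first time at which $|X_t^\varepsilon-x-R\phi(t)|=1$, and let $E=\{\tau>T\}$. On $E$ we have $X^\varepsilon=R\phi+O(1)$ and $Z^\varepsilon=R\psi+O(1)$. Therefore
$$\log\det\Upsilon\ge c_U\eta_0R^{2r}-O(R^{2r-1}),$$
where $c_U>0$ is the sum of the squared coefficients of $x^r$ in the $u_n$.

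Let $\mathbb Q$ be the law under which $X^\varepsilon=x+R\phi+\sqrt{2\sigma}B$ with $B$ a Brownian motion. Then $\mathbb Q(E)>0$ does not depend on $R$. Up to time $\tau\wedge T$, Girsanov's theorem gives
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\int\vartheta\,dB-\frac12\int\vartheta^2dt\Big),\qquad\vartheta=-\frac{(\mathcal V^\varepsilon)'(X^\varepsilon)+R\phi'}{\sqrt{2\sigma}}.$$
For large $R$ we have $\int_0^{\tau\wedge T}\vartheta^2dt\le C_1R^{2m}$, where $C_1$ depends only on $V,\sigma,\phi$. Jensen's inequality under $\mathbb Q(\cdot\mid E)$ yields
$$\log\mathbb P(E)\ge\log\mathbb Q(E)-\frac{\sqrt{C_1}R^m}{\mathbb Q(E)}-\frac{C_1R^{2m}}2\ge-C_1R^{2m}$$
for large $R$. Thus
$$\log\mathbb E|\Upsilon|^q\ge (q/N)c_U\eta_0R^{2r}-C_1R^{2m}-O(R^{2r-1}).$$
Take $c^*=NC_1/c_U$ and let $R\to\infty$. ∎

For example, take $V=\alpha x^4/4$, $U=x^3$, $p^\varepsilon=\sin(x/\varepsilon)$, a small fixed $\delta$, $\beta=1$ and a large $\gamma$. By Theorem 4.2 below, the positivity and learning rate conditions of [HZ] hold. Nevertheless, their $L^2$ conclusion can hold for at most one value of $\widehat A_0$.

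## 4. Convergence analysis

The width $\delta$ may depend on $\varepsilon$. When $\delta\to\bar\delta\in[0,\infty)$, we set
$$\bar Z_0=\int_0^\infty k(s)\bar X_{-\bar\delta s}\,ds,\qquad\bar M=\mathbb E[U(\bar Z_0)U(\bar X_0)^\top],\qquad A=\bar M^{-1}\mathbb E[U(\bar Z_0)b(\bar X_0)].$$
Let $\bar\lambda$ be the smallest real part of an eigenvalue of $\bar M$. If $b$ lies in the span of the $u_n$, then $A$ is its coefficient vector. The constants $\delta_0,\lambda_0,c_*>0$ below depend only on $V,\sigma,\mathfrak p,U,k$.

**Theorem 4.1.** *Under Assumptions 2.1, 2.2 and 3.1, we have $\omega_\varepsilon\to0$. Let $\delta\to\bar\delta\in[0,\infty)$ with $\omega_\varepsilon^2/\delta\to0$. Suppose that $\bar\lambda>0$, which is always true when $\bar\delta\le\delta_0$. Then the following hold for all $\gamma,\beta>0$.*

*(i) We have*
$$\lim_{\varepsilon\to0}\lim_{T\to\infty}\widehat A_T^\varepsilon=A$$
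*almost surely, and in $L^q$ for every $q\in[2,\infty)$ with $q\ell\gamma/\beta<c_*$.*

*(ii) For a diffuse start, $\widehat A_T^\varepsilon\to A$ in probability whenever $\varepsilon\to0$ and $T\to\infty$, at arbitrary relative speeds. The convergence holds in $L^q$ for the same $q$ as in (i).*

*(iii) The learned drift is nearly the best approximation of $b$:*
$$\|b-U^\top A\|_{L^2(\bar\mu)}^2\le(1+C\bar\delta)\min_{a\in\mathbb R^N}\|b-U^\top a\|_{L^2(\bar\mu)}^2 .$$
*If $b=U^\top A$, then $|A^\varepsilon-A|\le C\omega_\varepsilon/\sqrt\delta$ for small $\varepsilon$.*

*(iv) Suppose that the start is diffuse, $b=U^\top A$ and $\gamma\bar\lambda>1/2$. Whenever $\varepsilon\to0$ and $T\to\infty$,*
$$\sqrt T(\widehat A_T^\varepsilon-A^\varepsilon)\Rightarrow\mathcal N(0,\Gamma),\qquad\Gamma=\gamma^2\int_0^1u^{\gamma\bar M-I}\,Q\,u^{\gamma\bar M^\top-I}\,du,$$
*where $Q=2\,\mathbb E[U(\bar Z_0)\Sigma(\bar X_0)U(\bar Z_0)^\top]$. If $T\omega_\varepsilon^2/\delta\to0$, then $A^\varepsilon$ can be replaced by $A$.*

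The core of the proof is the next result, which assumes no homogenization.

**Theorem 4.2.** *Let Assumptions 2.1 and 3.1 hold. If $\delta\le\delta_0$, then $a^\top M^\varepsilon a\ge\lambda_0|a|^2$ for all $a$, so (S) holds with $C_0=1$ and $\lambda=\lambda_0$.*

*More generally, let $\delta\le\delta_{\max}$, assume (S), and let $\kappa\in(0,1/2]$ satisfy $\kappa<\gamma\lambda$. Then $\widehat A_T^\varepsilon\to A^\varepsilon$ almost surely. For $T\ge1$, $R\ge2$ and $q\ge 2$,*
$$\mathbb P\big(T^\kappa|\widehat A_T^\varepsilon-A^\varepsilon|>R\big)\le\frac C{\log R},\qquad\|\widehat A_T^\varepsilon-A^\varepsilon\|_q\le CT^{-\kappa}\quad\text{if }q\ell\gamma/\beta<c_*.$$
*For a diffuse start, $C$ depends on $p^\varepsilon$ and $\delta$ only through $\mathfrak p,\delta_{\max},C_0,\lambda$.*

**Remark 4.3.** The main theorem of [HZ] is the $L^2$ part of Theorem 4.1(i) in the compact case, with $d=N=1$, $p^\varepsilon=p(x/\varepsilon)$ and $k(s)=e^{-s}$. Indeed, there $\ell=0$ and $\omega_\varepsilon\le C\varepsilon$. Their condition $\gamma\bar M>1$ is not needed, and their positivity condition is automatic when $\delta=\varepsilon^\xi$. Under the hypotheses of (iv) and for $q$ as in (i), the two theorems give
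$$\|\widehat A_T^\varepsilon-A\|_q\le C\big(T^{-1/2}+\omega_\varepsilon\delta^{-1/2}\big).$$
The proof in [HZ] applies the Itô isometry to a variation of constants formula whose integrand depends on the future of the path. We avoid that formula and use no result of [HZ].

### 4.1. Preliminary results

We drop the index $\varepsilon$ from $\mathcal V,\mathcal L,\mu,M,\chi$ and write
$$X=\widetilde X^\varepsilon,\qquad Z=\widetilde Z^\varepsilon,\qquad Y_t=U(Z_t),\qquad H_t=Y_tU(X_t)^\top.$$
Let $P_t$ be the semigroup of $X$, and let $\mathcal F_t$ be generated by the path (projected, in the compact case) up to time $t$.

All estimates hold for every $q\in[2,\infty)$. Constants are uniform in the sense of Theorem 4.2, except when we treat a start that is not diffuse. We write $O(t)$ for a random variable with norm at most $C_qt$ in every $L^q$. We use Hölder's inequality, and the uniform moment bounds that follow from (2.2), without comment.

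**Lemma 4.4.** *We have $\|P_tg-\mu(g)\|_{L^q(\mu)}\le2e^{-ct}\|g\|_{L^q(\mu)}$. In the confining case there is $c_0=c_0(V,\sigma,\mathfrak p)>0$ such that the observed process satisfies*
$$\mathbb E\exp\Big(c_0\int_0^T\frac\beta{\beta+t}\langle X_t^\varepsilon\rangle^{2m}dt\Big)\le C(1+T)^C. \tag{4.1}$$

*Proof.* In the confining case let $F(x)=\langle x\rangle^{m-1}x$. Integration by parts gives, for $g\in C_c^\infty$,
$$\int g^2(F\cdot\nabla V-\sigma\operatorname{div}F)\,d\mu_V=2\sigma\int g\,\nabla g\cdot F\,d\mu_V.$$
The bracket is at least $c\langle x\rangle^{2m}-C$, and $|F|\le\langle x\rangle^m$. Young's inequality and (2.2) therefore give
$$c_0\int\langle x\rangle^{2m}g^2\,d\mu\le\sigma\int|\nabla g|^2d\mu+\int g^2d\mu, \tag{4.2}$$
and the same for $\mu_V$. Together with Rellich's theorem, this shows that $H^1(\mu_V)$ embeds compactly in $L^2(\mu_V)$. Hence $\mu_V$ satisfies a Poincaré inequality, as it also does in the compact case. By (2.2), $\mu$ satisfies one with a uniform constant. The first claim follows by interpolation between $L^2$ and $L^\infty$.

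Let $f=\min(c_0\langle x\rangle^{2m},R)$ and $w\in[0,1]$. By (4.2), the self-adjoint operator $\mathcal L+wf$ is bounded above by $w$. The Feynman–Kac formula, applied on successive intervals, gives
$$\mathbb E\exp\Big(\int_0^Tw_tf(X_t)\,dt\Big)\le\exp\Big(\int_0^Tw_t\,dt\Big)$$
for step functions $w_t\in[0,1]$. Approximating $w_t=\beta/(\beta+t)$ and letting $R\to\infty$ proves (4.1) for a diffuse start.

For a compactly supported start take $f=\theta\langle x\rangle^{m+1}$. Since $\nabla p^\varepsilon$ is bounded, for small $\theta$ and after decreasing $c_0$ we have
$$\mathcal Lf+\sigma|\nabla f|^2\le C_\varepsilon-c_0\langle x\rangle^{2m},$$
with $\theta$ and $c_0$ independent of $p^\varepsilon$. As $w\le1$ and $w'\le0$, the process
$$\exp\Big(w_tf(X_t^\varepsilon)+\int_0^tw_s\big(c_0\langle X_s^\varepsilon\rangle^{2m}-C_\varepsilon\big)ds\Big)$$
is a positive supermartingale. This gives (4.1). ∎

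The next lemma removes all dependence on $\nabla p^\varepsilon$.

**Lemma 4.5.** *For all $t>0$ we have $\sup_{0\le u\le t}|X_u-X_0|=O(\sqrt t)$. Moreover,*
$$|Z_0-X_0|+|Y_0-U(X_0)|=O(\delta^{1/2}),\qquad|\dot Z_0|+|\dot Y_0|=O(\delta^{-1/2}), \tag{4.3}$$
$$\int_0^t(Y_s-Y_0)\,dX_s=O(t)\quad(t\le1),\qquad\sup_{0\le t\le1}\Big|\int_0^tY_s\,dX_s\Big|=O(1). \tag{4.4}$$

*Proof.* Fix $t$. By reversibility, $u\mapsto X_{t-u}$ solves (2.1) with a Brownian motion $\check W$ of its own filtration. Subtracting the two equations cancels the drift:
$$X_u-X_0=\sqrt{\sigma/2}\,\big(W_u-\check W_t+\check W_{t-u}\big),\qquad0\le u\le t. \tag{4.5}$$
This proves the first bound.

Let $\nu$ be the finite measure on $(0,\infty)$ with $\nu((s,\infty))=k(s)$ for almost every $s$. Then $Z_t=\delta^{-1}\int\int_{t-\delta s}^tX_u\,du\,\nu(ds)$, so
$$\dot Z_t=\frac1\delta\int(X_t-X_{t-\delta s})\,\nu(ds). \tag{4.6}$$
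Now (4.3) follows from the first bound.

For $t\le\delta$, the first integral in (4.4) equals
$$\int_0^t\dot Y_s(X_t-X_s)\,ds=O(t^{3/2}\delta^{-1/2})=O(t).$$
For $t>\delta$, divide $[0,t]$ into equal intervals $[s_j,s_{j+1}]$ of length $h\in[\delta/2,\delta]$. By the previous case and (4.3), the integral equals
$$\sum_j\big(U(X_{s_j})-U(X_0)\big)(X_{s_{j+1}}-X_{s_j})+O(t).$$
Insert (4.5). The sum containing the increments of $W$ is a martingale transform with coefficients $O(\sqrt t)$, so it is $O(t)$ by Burkholder's inequality. In the sum containing $\check W_{t-s_j}-\check W_{t-s_{j+1}}$, write the coefficient as
$$[U(X_{s_{j+1}})-U(X_t)]+[U(X_{s_j})-U(X_{s_{j+1}})]+[U(X_t)-U(X_0)].$$
The first bracket gives a martingale transform in reversed time, which is $O(t)$. The second gives $t/h$ terms of size $O(h)$. The third gives $(U(X_t)-U(X_0))\check W_t=O(t)$.

Consequently $\int_s^tY\,dX=O(\sqrt{t-s})$ for $0\le t-s\le1$. Kolmogorov's criterion gives the last bound. ∎

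**Lemma 4.6.** *Let $X'$ be a piecewise continuous process that equals $X$ on $[a,\infty)$ and satisfies $X_s'-X_s=O(1+a-s)$ for $s<a$. Define $Z',Y',H'$ from $X'$. Then, for $n\ge a$,*
$$\int_n^{n+1}|H_t'-H_t|\,dt+\sup_{n\le t\le n+1}\Big|\int_n^t(Y_s'-Y_s)\,dX_s\Big|=O(e^{-c(n-a)}).$$

*Proof.* For $t\ge a$, only lags $s>(t-a)/\delta$ contribute to $Z_t'-Z_t$ and to its derivative (4.6). Put $\Delta=Y'-Y$. The tail bound on $k$, the regularity of $U$ and (4.3) give
$$|\Delta_t|+\delta|\dot\Delta_t|=O(e^{-c(t-a)/\delta}).$$
This bounds the first term. For the second, use
$$\int_n^t\Delta_s\,dX_s=\Delta_n(X_t-X_n)+\int_n^t\dot\Delta_s(X_t-X_s)\,ds,$$
together with Lemma 4.5 and $\delta\le\delta_{\max}$. ∎

Since $\mathbb E\int_0^1Y\,dX=-\mathbb E[Y_0\nabla\mathcal V(X_0)]$, estimate (4.4) and condition (S) give $|A^\varepsilon|\le C$. Let $G_t$ denote either of the processes
$$\int_0^t(H_s-M)\,ds,\qquad S_t=\int_0^tH_sA^\varepsilon\,ds+\int_0^tY_s\,dX_s.$$
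Both have centered stationary increments. Condition (S) is needed only for the second.

**Lemma 4.7.** *Let $w$ be a deterministic matrix function that is $C^1$ on each $[n,n+1)\cap[0,T]$, and let $w_n$ be the supremum of $|w|+|w'|$ on that set. For $T\ge1$ and integers $i\ge0$,*
$$\Big\|\int_0^Tw\,dG\Big\|_q\le C\Big(\sum_nw_n^2\Big)^{1/2},\qquad\Big\|\sup_{0\le t\le T}|G_{i+t}-G_i|\Big\|_q\le C\sqrt T,\qquad\Big\|\int_i^{i+1}|H_t|\,dt\Big\|_q\le C.$$
*The same bounds hold when $G$ and $H$ are computed from the observed pair $(X^\varepsilon,Z^\varepsilon)$.*

*Proof.* Let $\xi=G_{n+u}-G_n$ with $u\in[0,1]$. We first show that
$$\|\mathbb E[\xi\mid\mathcal F_{n+1-j}]\|_q\le Ce^{-cj},\qquad j\ge0. \tag{4.7}$$
For $j\le1$ this follows from Lemma 4.5. For $j\ge2$ let $a=n-(j-1)/2$, and compute the same increment $\xi'$ from $X'_s=X_{s\vee a}$. By Lemma 4.6, $\|\xi-\xi'\|_q\le Ce^{-cj}$, and hence $|\mathbb E\xi'|\le Ce^{-cj}$. The Markov property gives $\mathbb E[\xi'\mid\mathcal F_a]=g(X_a)$ with $\|g\|_{L^q(\mu)}\le C$. Lemma 4.4 now proves (4.7). The same argument applies to $\xi\xi^\top-\mathbb E[\xi\xi^\top]$.

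Let the variables $\zeta_n$ be $\mathcal F_{n+1}$-measurable, and write
$$\zeta_n=\sum_{j\ge0}\big(\mathbb E[\zeta_n\mid\mathcal F_{n+1-j}]-\mathbb E[\zeta_n\mid\mathcal F_{n-j}]\big).$$
For fixed $j$ the summands are martingale differences in $n$. The inequalities of Burkholder and Minkowski give
$$\Big\|\max_l\Big|\sum_{n=0}^l\zeta_n\Big|\Big\|_q\le C\sum_{j\ge0}\Big(\sum_n\|\mathbb E[\zeta_n\mid\mathcal F_{n+1-j}]\|_q^2\Big)^{1/2}, \tag{4.8}$$
where the expansion is valid whenever the right side is finite.

Take $\zeta_n=\int_n^{(n+1)\wedge T}w\,dG$. Integration by parts and (4.7) bound the conditional expectations by $Cw_ne^{-cj}$, which proves the first estimate. For the second, take $w=I$ and note that the largest oscillation of $G$ over $\lceil T\rceil$ unit intervals has norm at most $CT^{1/q}$, by (4.4). The third is immediate.

For a diffuse start, the law of the observed path is at most a constant times that of $(X_t)_{t\ge0}$. Its filter is that of $X'=X\mathbf 1_{[0,\infty)}$. By Lemma 4.6, using this filter changes the increments of $G$ on $[n,n+1]$ by $O(e^{-cn})$. It therefore changes $\int_0^Tw\,dG$ by
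$$O\Big(\sum_nw_ne^{-cn}\Big). \tag{4.9}$$
All three bounds follow.

For a compactly supported start, $X_1^\varepsilon$ has a density $h\in L^2(\mu)$. Indeed, the transition density $\mathsf p_t(x,y)$ relative to $\mu$ is smooth and symmetric [Gr, Chapter 7], and $\int\mathsf p_1(x,y)^2\mu(dy)=\mathsf p_2(x,x)$. By the Cauchy–Schwarz inequality, all the stationary moment bounds remain valid under $h(X_1)\mathbb P$. Under this measure we can couple $X$ with $X^\varepsilon$ so that they agree on $[1,\infty)$. The proof of Lemma 4.6 uses only moment bounds, so it applies with $a=1$. The interval $[0,1]$ is covered by the usual moment estimates for (2.1) at fixed $\varepsilon$. ∎

### 4.2. Proof of the uniform estimates

In this subsection $H$, $S$ and $G$ are computed from the observed pair. The error $e_t=\widehat A_t^\varepsilon-A^\varepsilon$ solves
$$de_t=-\eta_tH_te_t\,dt-\eta_t\,dS_t.$$
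Let $\Psi(t,s)=\exp(-M\int_s^t\eta_u\,du)$. By (S), $|\Psi(t,s)|\le C_0\big(\frac{\beta+s}{\beta+t}\big)^{\gamma\lambda}$ for $s\le t$. We decompose $e=e^0+\rho$, where
$$e_t^0=-\int_0^t\Psi(t,s)\eta_s\,dS_s,\qquad\dot\rho_t=-\eta_tM\rho_t-\eta_t(H_t-M)e_t.$$
Lemma 4.7, with $w_n\le C(1+t)^{-\gamma\lambda}(1+n)^{\gamma\lambda-1}$, gives
$$\|e_t^0\|_q\le C(1+t)^{-\kappa}. \tag{4.10}$$
We control the remainder path by path.

**Lemma 4.8.** *Let $\kappa<\kappa'<\min(\gamma\lambda,\kappa+\frac18)$ and $\Theta=\sup_{t\ge0}(1+t)^{\kappa'}|\rho_t|$. Then $\mathbb E\log(1+\Theta)\le C$. If $q\ell\gamma/\beta<c_*$, then $\|\Theta\|_q\le C$. Here $c_*=c_0/4$ in the confining case and $c_*=1$ in the compact case.*

*Proof.* **Step 1: one random constant.** For $n\ge1$ let $t_n=(n-1)^2$ and $I_n=[t_n,t_{n+1}]$. Define
$$\Xi=1+\sup_{n\ge1}n^{-1/16}\Big\{n^{-1}\int_{I_n}|H_t|\,dt+n^{-1/2}\max_G\sup_{t\in I_n}|G_t-G_{t_n}|+n^{2\kappa}|e_{t_n}^0|\Big\},$$
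where the maximum is over the two choices of $G$. By Lemma 4.7 and (4.10), the expression in braces is bounded in every $L^q$. Summing its $q$-th moments with $q>16$ shows that all moments of $\Xi$ are bounded.

On $I_n$ we have $\eta\le Cn^{-2}$. For $t\in I_n$, and for $w=\eta$ or $w=\Psi(t,\cdot)\eta$, integration by parts gives
$$\Big|\int_{t_n}^tw\,dG\Big|\le C\Xi n^{-23/16},\qquad\int_{I_n}\eta_s|H_s|\,ds\le C\Xi n^{-15/16}. \tag{4.11}$$

**Step 2: the initial period.** Set
$$n_0=\lceil\Xi^{16}\rceil,\qquad\mathcal G=\exp\Big(\int_0^{t_{n_0}}\eta_s|H_s|\,ds\Big).$$
Summing (4.11) gives $\log\mathcal G\le C\Xi^2$, and also $|e_t^0|+|\int_0^t\eta\,dS|\le C\Xi$ for all $t$. By Gronwall's inequality,
$$|\rho_t|\le|e_t|+|e_t^0|\le C\Xi\mathcal G,\qquad t\le t_{n_0}. \tag{4.12}$$

**Step 3: later blocks.** Let $n\ge n_0$, so that $\Xi\le n^{1/16}$. The bounds in (4.11) become $Cn^{-11/8}$ and $Cn^{-7/8}$, and $|e_{t_n}^0|\le n^{1/8-2\kappa}$. Gronwall's inequality on $I_n$ gives
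$$\sup_{t\in I_n}|e_t-e_{t_n}|\le C\big(n^{-7/8}|e_{t_n}|+n^{-11/8}\big).$$
For $t\in I_n$ we have
$$\rho_t-\Psi(t,t_n)\rho_{t_n}=-\int_{t_n}^t\Psi(t,s)\eta_s(H_s-M)e_s\,ds.$$
Writing $e_s=e_{t_n}+(e_s-e_{t_n})$ and using $2\kappa\le1$, we obtain
$$|\rho_t-\Psi(t,t_n)\rho_{t_n}|\le Cn^{-11/8}|e_{t_n}|+Cn^{-9/4}\le Cn^{-11/8}|\rho_{t_n}|+Cn^{-5/4-2\kappa}. \tag{4.13}$$
Put $y_n=n^{2\kappa'}|\rho_{t_n}|$. Since $|\Psi(t_n,t_j)|\le C(j/n)^{2\kappa'}$ for $j\le n$, discrete variation of constants yields
$$y_n\le Cy_{n_0}+C\sum_{j=n_0}^{n-1}\big(j^{-11/8}y_j+j^{-5/4+2(\kappa'-\kappa)}\big).$$
Both powers of $j$ are summable. The discrete Gronwall inequality gives $\sup_{n\ge n_0}y_n\le C(1+y_{n_0})$ with a deterministic $C$. Since $n_0^{2\kappa'}\le C\Xi^{20}$, estimates (4.12) and (4.13) imply
$$\Theta\le C\Xi^{21}\mathcal G.$$
This proves the first claim.

**Step 4: moments.** It remains to bound $\mathbb E\mathcal G^{2q}$. In the confining case choose $\ell'>\ell$ with $4q\ell'\gamma/\beta\le c_0$. Then
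$$|H_t|\le\tfrac{\ell'}2\big(\langle Z_t^\varepsilon\rangle^{2m}+\langle X_t^\varepsilon\rangle^{2m}\big)+C.$$
Apply Jensen's inequality to (3.1), exchange the integrals, and use that $\eta$ decreases. This gives
$$\int_0^T\eta_t|H_t|\,dt\le\ell'\int_0^T\eta_t\langle X_t^\varepsilon\rangle^{2m}dt+C\int_0^T\eta_t\,dt.$$
By (4.1), $\mathbb E\exp(4q\int_0^T\eta_t|H_t|\,dt)\le C(1+T)^C$. In the compact case the same bound holds because $H$ is bounded. Splitting according to the value of $n_0$ and using the Cauchy–Schwarz inequality,
$$\mathbb E\mathcal G^{2q}\le C\sum_n\mathbb P(n_0=n)^{1/2}\,n^C.$$
The series is bounded because all moments of $n_0$ are bounded. ∎

*Proof of Theorem 4.2.* By linear independence and (2.2),
$$\int UU^\top d\mu\ge e^{-2\mathfrak p/\sigma}\int UU^\top d\mu_V\ge2\lambda_0I$$
for some $\lambda_0>0$. By (4.3), $|M-\int UU^\top d\mu|\le C\sqrt\delta$ for $\delta\le1$. This proves the first assertion for a suitable $\delta_0\le1$.

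The two error bounds follow from (4.10), Lemma 4.8 and Markov's inequality. By (4.10) with large $q$ and the Borel–Cantelli lemma, $e_{t_n}^0\to0$ almost surely. Estimate (4.11) extends this to all times. Finally, $\rho_t\to0$ almost surely because $\Theta<\infty$. ∎

### 4.3. Proof of the main theorem

We return to the stationary notation of Section 4.1. Reversibility expresses $\omega_\varepsilon^2$ as the expectation of a path functional, to which convergence in law applies.

**Lemma 4.9.** *Under Assumptions 2.1 and 2.2, $\omega_\varepsilon\to0$.*

*Proof.* Define
$$F^\pm=\int_0^\infty e^{-t}\big(b(X_{\pm t})+X_{\pm t}-X_0\big)\,dt.$$
Since $\mathbb E[X_t-X_0\mid\mathcal F_0]=-\int_0^tP_s\nabla\mathcal V(X_0)\,ds$, we have $\mathbb E[F^+\mid\mathcal F_0]=\chi(X_0)$. By reversibility, $\mathbb E[F^-\mid X_0]=\chi(X_0)$. As $F^-$ is $\mathcal F_0$-measurable,
$$\omega_\varepsilon^2=\mathbb E[F^+\cdot F^-].$$
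The right side is an integral against $e^{-s-t}ds\,dt$ of expectations of continuous, polynomially bounded functions of $(X_{-s},X_0,X_t)$. By Lemma 4.5, uniform integrability and dominated convergence, it tends to the corresponding quantity $\mathbb E[\bar F^+\cdot\bar F^-]$ for $\bar X$. By Fubini's theorem,
$$\bar F^+=\int_0^\infty e^{-t}\Big(\bar X_t-\bar X_0+\int_0^tb(\bar X_s)\,ds\Big)dt.$$
By (2.3) this has conditional mean zero given the past. The limit is therefore zero. ∎

**Lemma 4.10.** *For a vector-valued $g$ in the domain of $\mathcal L$,*
$$\mathbb E\Big[Y_tg(X_t)-Y_0g(X_0)-\int_0^t\big(Y_s\mathcal Lg(X_s)+\dot Y_sg(X_s)\big)ds\ \Big|\ \mathcal F_0\Big]=0. \tag{4.14}$$
*Consequently,*
$$\big|\mathbb E[Y_0\nabla\mathcal V(X_0)]-\mathbb E[Y_0b(X_0)]\big|\le C\omega_\varepsilon/\sqrt\delta. \tag{4.15}$$

*Proof.* Write $Y_t=Y_0+\int_0^t\dot Y_s\,ds$ and use
$$\mathbb E[g(X_t)\mid\mathcal F_s]=g(X_s)+\mathbb E\Big[\int_s^t\mathcal Lg(X_u)\,du\ \Big|\ \mathcal F_s\Big].$$
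Since $\dot Y$ is adapted, Fubini's theorem gives (4.14). By stationarity, $\mathbb E[Y_0\mathcal Lg(X_0)]=-\mathbb E[\dot Y_0g(X_0)]$. Now (2.4) reads $\nabla\mathcal V=b-\chi+\mathcal L\chi$. The difference in (4.15) is therefore $-\mathbb E[(Y_0+\dot Y_0)\chi(X_0)]$, and (4.3) applies. ∎

*Proof of Theorem 4.1(i)–(iii).* By Lemma 4.5, replacing $\delta$ by $\bar\delta$ changes $Z_0$ by $O(|\delta-\bar\delta|^{1/2})$, and the tail of the integral defining $Z_0$ is uniformly small. Hence, for every $h\ge0$,
$$(X_0,X_h,Z_0)\Rightarrow(\bar X_0,\bar X_h,\bar Z_0), \tag{4.16}$$
with all moments uniformly bounded. In particular $M^\varepsilon\to\bar M$. The coercivity bound of Theorem 4.2 passes to the limit, so $\bar\lambda\ge\lambda_0$ when $\bar\delta\le\delta_0$.

Given $\lambda\in(0,\bar\lambda)$, choose $t_0>0$ with $|e^{-t_0\bar M}|<e^{-\lambda t_0}$. The same inequality holds for $M^\varepsilon$ when $\varepsilon$ is small, and so (S) holds with a uniform $C_0$. By (4.15) and (4.16), $A^\varepsilon\to A$. Theorem 4.2 now gives (i) and (ii).

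If $b=U^\top A$, then $\mathbb E[Y_0b(X_0)]=M^\varepsilon A$, and (4.15) gives the bound on $A^\varepsilon-A$. In general, let $a$ be the minimizer in (iii) and put $f=b-U^\top a$. Then $\mathbb E[U(\bar X_0)f(\bar X_0)]=0$, so
$$|A-a|=\big|\bar M^{-1}\mathbb E[(U(\bar Z_0)-U(\bar X_0))f(\bar X_0)]\big|\le C\bar\delta^{1/2}\|f\|_{L^2(\bar\mu)},$$
where we passed to the limit in (4.3). Pythagoras' theorem completes the proof of (iii). ∎

For (iv) we use the martingale central limit theorem [HH, Theorem 3.2] in the following form. If an array of martingale differences satisfies $\sum_n\mathbb E|\zeta_n|^4\to0$ and $\sum_n\zeta_n\zeta_n^\top\to\Gamma$ in probability, with $\Gamma$ deterministic, then $\sum_n\zeta_n\Rightarrow\mathcal N(0,\Gamma)$.

*Proof of Theorem 4.1(iv).* Choose $\lambda$ with $1/2<\gamma\lambda<\min(1,\gamma\bar\lambda)$, and take $\kappa=1/2$. By Lemma 4.8, $\sqrt T\rho_T\to0$ in probability. It remains to study $\int_0^Tw\,dS$, where $w(s)=\sqrt T\,\Psi(T,s)\eta_s$. We have
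$$|w(s)|+(1+s)|w'(s)|\le CT^{1/2-\gamma\lambda}(1+s)^{\gamma\lambda-1},$$
so $\sum_nw_n^2\le C$ and $\max_nw_n\to0$.

A diffuse start amounts to a change of measure with a bounded $\mathcal F_0$-measurable density. This preserves martingales and convergence in probability, so we may carry out all estimates in the stationary regime. By (4.9) and Lemma 4.7, we can use the stationary filter, replace $w(s)$ by $w(\lfloor s\rfloor)$, and discard the last incomplete interval, with total error $O(T^{1/2-\gamma\lambda})$. This leaves
$$\sum_{0\le n<\lfloor T\rfloor}w(n)\xi_n,\qquad\xi_n=S_{n+1}-S_n.$$

**Step 1: the increments are almost martingale differences.** For $t\le1$, identity (4.14) with $g=\chi$ gives
$$\mathbb E[S_t\mid\mathcal F_0]=\mathbb E\Big[\int_0^t\big(H_s(A^\varepsilon-A)+(Y_s+\dot Y_s)\chi(X_s)\big)ds-Y_t\chi(X_t)+Y_0\chi(X_0)\ \Big|\ \mathcal F_0\Big].$$
Its $L^1$ norm is at most $C\omega_\varepsilon/\sqrt\delta$, and its $L^4$ norm is bounded by (4.4). By interpolation,
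$$\iota_\varepsilon:=\sup_{t\le1}\|\mathbb E[S_t\mid\mathcal F_0]\|_2\to0.$$
By (4.7) and (4.8),
$$\Big\|\sum_nw(n)\mathbb E[\xi_n\mid\mathcal F_n]\Big\|_2\le C\sum_{j\ge0}\min(\iota_\varepsilon,e^{-cj})\to0.$$
We may thus work with the martingale differences $\zeta_n=w(n)(\xi_n-\mathbb E[\xi_n\mid\mathcal F_n])$.

**Step 2: the covariance of one increment.** Divide $[0,1]$ into intervals of length $h=1/J$. By Step 1, the covariances between distinct increments of $S$ vanish as $\varepsilon\to0$ for fixed $h$. By (4.4), $S_h=Y_0(X_h-X_0)+O(h)$. Hence
$$\mathbb E[\xi_0\xi_0^\top]=h^{-1}\mathbb E\big[Y_0(X_h-X_0)(X_h-X_0)^\top Y_0^\top\big]+O(\sqrt h)+o(1).$$
Let $\varepsilon\to0$ using (4.16), and then let $h\to0$ using (2.3). We obtain $\mathbb E[\xi_0\xi_0^\top]\to Q$.

**Step 3: conclusion.** We have $\sum_n\mathbb E|\zeta_n|^4\le C\sum_nw_n^4\to0$. The sum $\sum_n\zeta_n\zeta_n^\top$ differs from $\sum_nw(n)\xi_n\xi_n^\top w(n)^\top$ by at most $C\iota_\varepsilon$ in $L^1$. By (4.8), and (4.7) for $\xi\xi^\top-\mathbb E[\xi\xi^\top]$, the latter sum is within $C(\sum_nw_n^4)^{1/2}$ of its mean in $L^2$. Finally,
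$$w(n)=\frac{\gamma\sqrt T}{\beta+T}\Big(\frac{\beta+n}{\beta+T}\Big)^{\gamma M^\varepsilon-I},$$
so the mean is a Riemann sum. It converges to $\Gamma$ by dominated convergence, with dominating function $Cu^{2\gamma\lambda-2}$. The martingale central limit theorem applies, and the last assertion of (iv) follows from (iii). ∎

## 5. Examples

### 5.1. Periodic and nonperiodic potentials

The homogenization statements in the next proposition are classical; see [BLP, DDP] for the periodic case. We include the argument because we need stationary initial data and a bound on $\omega_\varepsilon$.

**Proposition 5.1.** *Under Assumptions 2.1, Assumption 2.2 holds in each of the following cases.*

*(a) $p^\varepsilon(x)=p(x,x/\varepsilon)$, where $p$ is $L$-periodic in $y$ and bounded with all its derivatives. In the compact case we require that $p$ is $\Lambda$-periodic in $x$ and that $\Lambda\subset\varepsilon L\mathbb Z^d$. In case (a), $\omega_\varepsilon\le C\varepsilon$.*

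*(b) $d=1$, $V$ is confining, and $e^{\pm p^\varepsilon/\sigma}$ converge in the weak-star topology of $L^\infty$ to constants $a_\pm$. In case (b), $b=\mathcal KV'$ and $\Sigma=\mathcal K\sigma$ with $\mathcal K=1/(a_+a_-)$.*

Case (b) includes $p^\varepsilon=p(\cdot/\varepsilon)$ with $p$ almost periodic. By the ergodic theorem it also includes almost every sample $p$ of a stationary ergodic process satisfying Assumptions 2.1(2).

*Proof.* The processes are tight by Lemma 4.5, and in both cases $\mu^\varepsilon$ converges weakly. Let $\bar{\mathcal L}$ be the candidate limit generator. For each $f\in C_c^\infty$ we construct $f^\varepsilon$ such that $f^\varepsilon\to f$ and $\mathcal L^\varepsilon f^\varepsilon\to\bar{\mathcal L}f$ locally uniformly. After stopping on exit from large balls, this shows that every limit point solves the martingale problem for $\bar{\mathcal L}$. The solution is unique because the coefficients are smooth and elliptic.

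(a) Put $\mathcal V(x,y)=V(x)+p(x,y)$. On functions of $(x,x/\varepsilon)$,
$$\mathcal L^\varepsilon=\sigma e^{\mathcal V/\sigma}(\nabla_x+\varepsilon^{-1}\nabla_y)\cdot e^{-\mathcal V/\sigma}(\nabla_x+\varepsilon^{-1}\nabla_y)=:\varepsilon^{-2}\mathcal L_0+\varepsilon^{-1}\mathcal L_1+\mathcal L_2.$$
Let $\mathcal Z(x)$ be the integral of $e^{-\mathcal V/\sigma}$ over a cell in $y$, and let $\pi_x(dy)=\mathcal Z^{-1}e^{-\mathcal V/\sigma}dy$. Let $\Phi$ be the $\pi_x$-centered periodic solution of $\mathcal L_0\Phi=\nabla_yp$. The matrix $\mathcal K=\int(I+\nabla_y\Phi)\,d\pi_x$ is symmetric and positive definite [BLP].

With $f_1=\Phi\cdot\nabla f$ we have $\mathcal L_0f_1+\mathcal L_1f=0$ and
$$\int(\mathcal L_1f_1+\mathcal L_2f)\,d\pi_x=\sigma\mathcal Z^{-1}\nabla\cdot(\mathcal Z\mathcal K\nabla f)=:\bar{\mathcal L}f.$$
We can therefore take a centered periodic solution of $\mathcal L_0f_2=\bar{\mathcal L}f-\mathcal L_1f_1-\mathcal L_2f$. Set $f^\varepsilon=f+\varepsilon f_1+\varepsilon^2f_2$. Elliptic regularity on the cell gives, for $\varepsilon\le1$,
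$$|f^\varepsilon-f|+|\mathcal L^\varepsilon f^\varepsilon-\bar{\mathcal L}f|\le C\varepsilon\langle x\rangle^C.$$

The construction also applies componentwise to $f(x)=x$, for which $\bar{\mathcal L}f=-b$. Then $g=f^\varepsilon-f$ lies in the domain of $\mathcal L^\varepsilon$ by Itô's formula. Both $g$ and $(1-\mathcal L^\varepsilon)g-(b-\nabla\mathcal V^\varepsilon)$ have norm at most $C\varepsilon$ in $L^2(\mu^\varepsilon)$. Since $(1-\mathcal L^\varepsilon)^{-1}$ is a contraction, $\omega_\varepsilon\le C\varepsilon$.

(b) Let $\bar{\mathcal L}f=\mathcal K\sigma e^{V/\sigma}(e^{-V/\sigma}f')'$. Choose $x_0$ to the left of the support of $f$ and set
$$f^\varepsilon(x)=\frac1\sigma\int_{x_0}^xe^{\mathcal V^\varepsilon(y)/\sigma}\int_{x_0}^ye^{-\mathcal V^\varepsilon(z)/\sigma}\bar{\mathcal L}f(z)\,dz\,dy.$$
Then $\mathcal L^\varepsilon f^\varepsilon=\bar{\mathcal L}f$, and $f^\varepsilon\to a_+a_-\mathcal Kf=f$ locally uniformly. ∎

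### 5.2. Narrow filters

Consider the model of [HZ], on the circle or on the line: $d=N=1$, $V=\alpha v$, $U=v'$ and $p^\varepsilon=p(\cdot/\varepsilon)$, with $\alpha>0$ and $p$ periodic and nonconstant. Here $A=\mathcal K\alpha$. Let $P_u^0$ and $\pi$ be the semigroup and the invariant measure of $\mathcal L_0$ on the cell, and set
$$\mathcal R(u)=\int p'\,P_u^0p'\,d\pi=\|P^0_{u/2}p'\|_{L^2(\pi)}^2>0.$$
For the offline estimator, the bias for $\delta=\varepsilon^\xi$ with $\xi>2$ was found in [AGPSZ]. The next result also covers the critical width.

**Proposition 5.2.** *If $\delta/\varepsilon^2\to\theta\in[0,\infty)$, then almost surely*
$$\lim_{\varepsilon\to0}\lim_{T\to\infty}\widehat A_T^\varepsilon=A+\frac\alpha\sigma\int_0^\infty k(s)\int_{\theta s}^\infty\mathcal R(u)\,du\,ds>A.$$
*Thus, among widths $\delta\le\delta_0$, the estimator is asymptotically unbiased if and only if $\delta/\varepsilon^2\to\infty$.*

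*Proof.* By Theorem 4.2 it suffices to find the limit of $A^\varepsilon$. We have $M^\varepsilon\to\mu_V(v'^2)$. Integration by parts gives $\mathbb E[v'(X_0)\mathcal V'(X_0)]=\sigma\mathbb E[v''(X_0)]$. Taylor's formula and (4.3) then yield
$$M^\varepsilon A^\varepsilon=\sigma\mathbb E[v''(X_0)]+\mathbb E\Big[v''(X_0)\,p'(X_0/\varepsilon)\,\frac{Z_0-X_0}\varepsilon\Big]+O(\varepsilon).$$
By reversibility, we may replace $Z_0-X_0$ here by $\int k(s)(X_{\delta s}-X_0)\,ds$.

By Gronwall's inequality, on bounded time intervals $X_{\varepsilon^2t}/\varepsilon$ is within $O(\varepsilon)$ of the diffusion with generator $\mathcal L_0$ started at $y=X_0/\varepsilon$ and driven by the same noise. The mean displacement of this diffusion is $-\int_0^tP_u^0p'(y)\,du$. Moreover, $(X_0,X_0/\varepsilon\bmod L)$ converges in law to $\mu_V\otimes\pi$. Lemma 4.5 justifies dominated convergence in $s$, and we get
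$$M^\varepsilon A^\varepsilon\to\mu_V(v'')\Big(\sigma-\int_0^\infty k(s)\int_0^{\theta s}\mathcal R(u)\,du\,ds\Big).$$
Now $\sigma\mu_V(v'')=\alpha\mu_V(v'^2)$. Also $\Phi=-\int_0^\infty P_u^0p'\,du$, so
$$\mathcal K=1+\sigma^{-1}\int\Phi p'\,d\pi=1-\sigma^{-1}\int_0^\infty\mathcal R(u)\,du.$$
This proves the formula. The last assertion follows by passing to subsequences and using Theorem 4.1 and Proposition 5.1(a). ∎

### 5.3. Wide filters

The hypothesis $\bar\lambda>0$ cannot be omitted for large widths. In the model of Section 5.2, take the double well $v=x^4/4-x^2/2$ and the exponential filter. Identity (4.14), for the homogenized process and $g(x)=x$, gives
$$\bar\delta A\bar M=\mathbb E\big[v''(\bar Z_0)(\bar X_0-\bar Z_0)\bar X_0\big].$$
As $\bar\delta\to\infty$, ergodicity and symmetry give $\bar Z_0\to0$ in every $L^q$. The right side therefore tends to $-\mathbb E[\bar X_0^2]<0$.

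Hence $M^\varepsilon<0$ for a large fixed width and all small $\varepsilon$. The integral $\int_0^\infty\eta_t(H_t-M^\varepsilon)\,dt$ converges almost surely by the corresponding part of (4.11), whose proof does not use (S). It follows that $\exp(-\int_0^T\eta_tH_t\,dt)\to\infty$. Any two runs of (3.2) on the same data, with different initial values, thus diverge from each other almost surely.

## 6. Conclusion

The filtered SGDCT estimator is stable uniformly over bounded perturbations of the potential. It recovers the effective drift, up to the error of the chosen basis, whenever the dynamics homogenizes in law and $\omega_\varepsilon^2\ll\delta\le\delta_0$. Almost sure convergence holds for every learning rate $\gamma/(\beta+t)$. For the polynomial bases of Proposition 3.2, with $\beta\ge1$ and a generic initial value, all moments converge when $r<m$ and none is finite when $r>m$. When $r=m$, the outcome depends on the size of $q\gamma/\beta$.

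Some questions remain. We have not determined the exact moment threshold for $r=m$, and we do not claim that the bias bound $\omega_\varepsilon/\sqrt\delta$ is optimal. For a deterministic initial position our constants depend on $\varepsilon$, so in that case we obtain the iterated limit but not the simultaneous one. Finally, Lemmas 4.5 and 4.9 rely on reversibility, and nonreversible dynamics would need a different argument.
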